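# Safely Learning Analytic Dynamical Systems from Long, Noisy Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on an unknown dynamical system must stay safe until the next reset, and model errors can grow exponentially in the meantime. In this work, we determine how the number of experiments needed for safe learning grows with their length $T$, in the framework of Ahmadi, Chaudhry, Sindhwani, and Tu. The dynamics are deterministic, initial states are set exactly, and measurements are noisy. The goal is to learn the dynamics on the part of the true safe set that is connected, with a margin, to an initially safe point.

For our first result, we consider any compact, finite-dimensional analytic family of systems on a compact safety region, with no stability assumption. A greedy algorithm learns safely from $e^{O(\sqrt T)}$ trajectories under Gaussian noise. With sensors accurate to $b$ bits, for $b$ between a constant and $T$, it needs $T^{O(1)}e^{O(T/b)}$ trajectories. For our second result, we give one family of quadratic maps in five variables for which both exponents are optimal up to constant factors, even for randomized learners. Finally, we show that linear systems need only polynomially many trajectories, whereas finitely smooth systems can need $e^{\Omega(T)}$ even without noise. Our bounds count trajectories, not computation.

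## 1. Introduction and Problem Formulation

Learning a model of a physical system requires running it, and a run cannot always be interrupted. Before starting one, the learner should know that the whole trajectory will be safe. The usual way to ensure this is to propagate a one-step model error through a Lipschitz constant $L$. For a trajectory of length $T$, this calls for a model with error about $L^{-T}$, and hence for sensors with order $T$ bits or for averages of about $L^{2T}$ measurements. Is this exponential price inherent in safe learning? We show that for polynomial and analytic families it is not, although a superpolynomial price can be unavoidable.

We work in the framework of Ahmadi et al. (2021). An unknown system evolves by
$$x_{t+1}=f_\star(x_t).$$
We are given a compact *safety region* $S\subset\mathbb R^n$ and an *initial uncertainty set* $U_0$ containing $f_\star$. The set $U_0$ consists of continuous maps $S\to\mathbb R^n$ and is compact in the uniform norm. Throughout, $\|\cdot\|$ is the maximum norm and $f^{(t)}$ is the $t$-th iterate of $f$. Let
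$$S^T(f):=\{x\in S\mid f^{(t)}(x)\in S,\ t=1,\dots,T\},\qquad S^T_0:=\bigcap_{f\in U_0}S^T(f).$$

A query at $x$ returns $y_t=f_\star^{(t)}(x)+\nu_t$ for $t=1,\dots,T$. We consider two kinds of errors.

- With *$b$-bit sensors*, the errors are arbitrary subject to $\|\nu_t\|\le\eta:=2^{-b}$, where $b$ is a positive integer.
- With *Gaussian sensors*, the errors are independent with law $N(0,\sigma^2I)$, where $\sigma>0$.

As is customary in safe exploration, the target is the region that can be reached from an initially safe point while keeping a margin. Fix $\varepsilon>0$, and consider the set of $x\in S^T(f)$ such that $S$ contains the closed $\varepsilon$-ball around $f^{(t)}(x)$ for $t=0,\dots,T$. The *explorable region* $R^T_\varepsilon(f)$ is the union of the connected components of this set that meet $S_0^T$. It may be exponentially thin, and the dynamics on it may be unstable or chaotic.

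**Definition 1 ($T$-Step Safe Learning).** Consider a possibly randomized learner that sequentially makes at most $N$ queries and returns a map $\hat f$. It *learns safely from $N$ trajectories* if, for every $f_\star\in U_0$ (and every choice of errors, in the $b$-bit case), the following both hold with probability at least $9/10$:

1. **(Safety)** every query lies in $S^T(f_\star)$;
2. **(Learning)** $\|\hat f(x)-f_\star(x)\|\le\varepsilon$ for all $x\in R^T_\varepsilon(f_\star)$.

Our lower bounds hold under this definition. With $b$-bit sensors, our algorithm achieves more. Each of its queries is safe for *all* systems consistent with the data. At termination it certifies that the entire explorable region is safe, and it predicts all $T$ steps there to accuracy $\varepsilon$.

The table summarizes our bounds on $N$. Here $S$, $U_0$, $\varepsilon$, and $\sigma$ are fixed, and $b$ lies between a sufficiently large constant and $T$. The lower bounds require $\varepsilon$ to be below an explicit constant.

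| Uncertainty set | $b$-bit sensors | Gaussian sensors |
|---|---|---|
| Any linear family (Proposition 14) | $O(T/b)$ | $O(T\log T)$ |
| Any finite-dimensional analytic family (Theorem 9, Corollary 10) | $T^{O(1)}e^{O(T/b)}$ | $e^{O(\sqrt T)}$ |
| One quadratic family on $\mathbb R^5$ (Theorem 12) | $\Omega(e^{cT/b}/b)$, $c>0$ | $e^{\Omega(\sqrt T)}$ |
| One $C^{r-1}$ family on $\mathbb R^3$ (Proposition 15) | $\Omega(2^{T/r})$ | $\Omega(2^{T/r})$ |

The two middle rows are the main contribution. The worst-case cost of safely learning a finite-dimensional analytic family under Gaussian noise is $e^{\Theta(\sqrt T)}$. With bounded noise, polynomially many trajectories suffice for all such families if and only if the sensors have $\Omega(T/\log T)$ bits. Theorem 11 extends the upper bound to infinite-dimensional sets of analytic maps, at the price of a covering number of the true system.

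## 2. Related Work

Closest to this paper is Ahmadi et al. (2021), which introduces the framework. It gives conic descriptions of safe sets for $T\le2$ and shows that $n$ exact measurements suffice for one-step safe learning of a linear system with polyhedral data, whenever learning is possible. Its extension (Ahmadi et al., 2023) gives inner approximations for $T=\infty$ under stability assumptions and allows bounded measurement noise for $T\in\{1,\infty\}$. It lists the safe recovery of nonlinear dynamics with known basis functions as a future direction. We address that problem for analytic basis functions and every finite $T$.

Gradual expansion of a certified safe set underlies Sui et al. (2015) and Berkenkamp et al. (2017), and our algorithm is an instance of this principle. Koller et al. (2018) propagates uncertainty over several steps using Lipschitz bounds. Prajapat et al. (2025) guarantees exploration of a connected set of safe policies, a goal analogous to ours, with tolerances that involve sums of powers of a Lipschitz constant. As et al. (2025) obtains a bound that is polynomial in the horizon and in a number of expansion steps, assuming Gaussian process noise and constraints in expectation. These last two papers allow controls and process noise, so their settings are not comparable with ours. Analyticity is also used for identification without safety constraints (Musavi et al., 2026). We are not aware of earlier matching bounds in $T$ for the present problem.

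We also use several existing ideas. The sequences that we count are those defining the eluder dimension of Russo and Van Roy (2013). Lemma 4 is the exchange argument for barycentric spanners (Awerbuch and Kleinberg, 2008). The function in Lemma 6 is modeled on the escape-rate functions of complex dynamics. The passage from it to a holomorphic function follows Demailly (1992).

The ratio $T/b$ has a conceptual connection to the local entropy of analytic maps at scale $2^{-b}$ (Yomdin, 1991; Burguet et al., 2015; Binyamini and Novikov, 2019). Our lower bound alternates long amplification with squaring, as do examples with homoclinic tangencies in that literature. Those works do not consider learning or safety.

## 3. $T$-Step Safe Learning of Analytic Systems

In this section, we prove the upper bounds. We use $b$-bit sensors until Corollary 10.

**Definition 2.** Let $L\ge2$. A map from a compact set $K\subset\mathbb R^d$ to $\mathbb R^n$ is *$L$-analytic* if it extends holomorphically to $\{z\in\mathbb C^d\mid\operatorname{dist}(z,K)<1/L\}$, and the extension is $L$-Lipschitz and bounded by $L$. We call $U_0$ an *$L$-analytic family with $p$ parameters* if
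$$U_0=\{f(\cdot,\theta)\mid\theta\in\Theta\},$$
where $\Theta\subset[-L,L]^p$ is compact and $f$ is $L$-analytic on $S\times\Theta$.

Every map that is real analytic near the compact set $S\times\Theta$ qualifies for some $L$. Examples include polynomial and trigonometric models whose coefficients lie in a polytope or an ellipsoid.

### 3.1 An Algorithm for $T$-Step Safe Learning

Let $y_{k,t}$ denote the measurements from the $k$-th query $x_k$, and define
$$U_k:=\{f\in U_{k-1}\mid\|f^{(t)}(x_k)-y_{k,t}\|\le\eta,\ t=1,\dots,T\},\qquad S^T_k:=\bigcap_{f\in U_k}S^T(f).$$
For $x\in S^T_k$, we measure the remaining uncertainty by
$$W_k(x):=\max_{f,g\in U_k}d_x(f,g),\qquad d_x(f,g):=\max_{1\le t\le T}\|f^{(t)}(x)-g^{(t)}(x)\|.$$

> **Algorithm 1: $T$-Step Safe Learning**
>
> **Input:** $S$, $U_0$, $T$, $\eta$, and $\varepsilon$.
>
> For $k=0,1,2,\dots$:
> 1. If $W_k(x)<\varepsilon$ for all $x\in S^T_k$, return $S_k^T$ and any $\hat f\in U_k$.
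> 2. Otherwise, query any $x_{k+1}\in S^T_k$ with $W_k(x_{k+1})\ge\varepsilon$.

Our bounds hold for every choice in step 2. In particular, one may take the cheapest eligible point under a continuous measurement cost.

**Lemma 3.** Every query of Algorithm 1 lies in $S^T(f_\star)$. If the algorithm stops at iteration $k$, then
$$R^T_\varepsilon(f_\star)\subseteq S^T_k\subseteq S^T(f_\star),$$
and $d_x(\hat f,f_\star)<\varepsilon$ for every $x\in S^T_k$.

**Proof.** Since $f_\star\in U_k$ for all $k$, only the first inclusion needs an argument. Let $K$ be one of the components that make up $R^T_\varepsilon(f_\star)$. The set $K\cap S_k^T$ is closed in $K$, and it is nonempty because $S_0^T\subseteq S_k^T$.

Let $x\in K\cap S_k^T$. For every $f\in U_k$ and $t\le T$, the ball of radius $\varepsilon-W_k(x)>0$ around $f^{(t)}(x)$ lies in $S$. The compact set $U_0$ is equicontinuous, so a neighborhood of $x$ lies in $S_k^T$. Thus $K\cap S_k^T$ is also open in $K$, and it equals $K$. ∎

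It remains to count the queries. Since $W_{k-1}(x_k)\ge\varepsilon$, the triangle inequality gives a system $f_k\in U_{k-1}$ with
$$d_{x_k}(f_k,f_\star)\ge\varepsilon/2,\qquad d_{x_j}(f_k,f_\star)\le2\eta\quad\text{for all }j<k.\tag{1}$$
The next lemma bounds the length of such a sequence when the deviations are linear functions.

**Lemma 4.** Let $K\ge2$ and $N\ge1$. Suppose $a_k,\psi_k\in\mathbb C^d$, for $k=1,\dots,N$, satisfy $\|a_k\|\le B$, $\|\psi_k\|\le1$, and
$$|a_k^{\mathsf T}\psi_k|\ge1,\qquad|a_k^{\mathsf T}\psi_j|\le\frac1{dK}\quad\text{for all }j<k.$$
Then $N\le d\log(d^{3/2}KB)/\log K$.

**Proof.** The hypotheses imply $dB\ge1$. Let $V_k$ be the largest absolute determinant of $d$ vectors chosen from $\psi_1,\dots,\psi_k$ and the coordinate vectors scaled by $1/(dKB)$. Then $V_0=(dKB)^{-d}$, and Hadamard's inequality gives $V_N\le d^{d/2}$.

Write $\psi_k=\sum_i\gamma_iw_i$ in a basis $w_1,\dots,w_d$ attaining $V_{k-1}$. Since $|a_k^{\mathsf T}w_i|\le1/(dK)$ for every $i$, some $|\gamma_i|$ is at least $K$. Replacing that $w_i$ by $\psi_k$ shows that $V_k\ge KV_{k-1}$. Hence $K^N\le(d^{3/2}KB)^d$. ∎

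### 3.2 Reformulation via Plurisubharmonic Functions

Even for quadratic dynamics, the state at time $T$ has degree exponential in $T$ as a function of the parameters. In this subsection, we show that polynomials of much lower degree can separate systems that follow a given trajectory from a system that leaves it.

Set $\rho:=1/L$ and $\Omega:=\{z\in\mathbb C^p\mid\|z\|<4\}$. We assume that $b\ge2\log_2(8L)$, so that $\eta\le1/(64L^2)$. The letter $C$ denotes constants that depend only on $p$ and $L$.

**Definition 5.** A *deviation system* is a sequence of holomorphic maps
$$F_0,\dots,F_{T-1}:\{\delta\in\mathbb C^n\mid\|\delta\|<\rho\}\times\Omega\to\mathbb C^n,$$
each $L$-Lipschitz and bounded by $2L$. For $z\in\Omega$, set $\delta_0(z)=0$, and set $\delta_{t+1}(z)=F_t(\delta_t(z),z)$ as long as $\|\delta_t(z)\|<\rho$. Let $\tau(z)\le T$ be the last index for which $\delta_t(z)$ is defined, and let
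$$\Delta(z):=\max_{t\le\tau(z)}\|\delta_t(z)\|.$$

A deviation may leave the domain of the dynamics long before time $T$. We handle this by giving earlier times slightly larger weights. Because $\eta$ is much smaller than $\rho$, a factor $1+O(1/b)$ per step is enough.

**Lemma 6.** There is a number $D$ with $1\le D\le2be^{CT/b}$, depending only on $L,T,b$, with the following property. Every deviation system admits a continuous plurisubharmonic function $G:\Omega\to[0,D]$ such that:

1. if $\Delta(z)\ge15\eta$, then $G(z)\ge1$;
2. if $\|z\|\le1$ and $\Delta(z)\le3\eta$, then $G=0$ on the polydisc of radius $r:=\eta L^{-T}$ around $z$.

**Proof.** Write $\ln^+=\max(\ln,0)$, and define
$$\lambda:=\frac{\ln(L/(2\eta))}{\ln(\rho/(8\eta))},\qquad G(z):=\max_{t\le\tau(z)}\lambda^{T-t}\ln^+\frac{\|\delta_t(z)\|}{4\eta}.$$
Since $\rho/(8\eta)\ge2^{b/2}$, we have
$$1<\lambda=1+\frac{\ln(4L^2)}{\ln(\rho/(8\eta))}\le1+\frac Cb.$$
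As $\|\delta_t\|\le2L$, it follows that $0\le G\le D:=\lambda^T\ln(L/(2\eta))$, and $D$ satisfies the stated bounds.

Fix $z_0\in\Omega$ and let $\tau_0=\tau(z_0)$. The maps $\delta_0,\dots,\delta_{\tau_0}$ are defined and holomorphic near $z_0$. We claim that near $z_0$, terms with $t>\tau_0$ do not affect the maximum.

If $\tau_0=T$, there are no such terms. Otherwise $\|\delta_{\tau_0}(z_0)\|\ge\rho$, so $\|\delta_{\tau_0}\|\ge\rho/2$ near $z_0$. There, every later term that is defined is at most
$$\lambda^{T-\tau_0-1}\ln\frac L{2\eta}=\lambda^{T-\tau_0}\ln\frac\rho{8\eta}\le\lambda^{T-\tau_0}\ln^+\frac{\|\delta_{\tau_0}\|}{4\eta}.$$
This proves the claim. Thus $G$ is locally a maximum of finitely many continuous plurisubharmonic functions, and so it is continuous and plurisubharmonic.

Property 1 holds because $\ln(15/4)>1$. For property 2, note that $\tau(z)=T$, and let $\|z'-z\|\le r$. Induction on $t$ shows that $\delta_t(z')$ is defined and that
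$$\|\delta_t(z')-\delta_t(z)\|\le L^tr\le\eta.$$
Indeed, this inequality gives $\|\delta_t(z')\|\le4\eta<\rho$, which permits the next step. Hence $G(z')=0$. ∎

To turn $G$ into a polynomial, we use the following case of the extension theorem of Ohsawa and Takegoshi (1987); see also Demailly (1992, proof of Proposition 3.1).

**Lemma 7 (Ohsawa–Takegoshi).** There is a constant $C_0\ge1$, depending only on $p$, with the following property. For every plurisubharmonic $\varphi$ on the polydisc $\Omega$ and every $a\in\Omega$ with $\varphi(a)>-\infty$, there is a holomorphic function $h$ on $\Omega$ such that
$$h(a)=1,\qquad\int_\Omega|h|^2e^{-\varphi}\le C_0^2e^{-\varphi(a)}.$$

**Lemma 8.** Let $\Delta_1,\dots,\Delta_N$ come from $N$ deviation systems. Suppose that $z_1,\dots,z_N\in[-1,1]^p$ satisfy
$$\Delta_k(z_k)\ge15\eta,\qquad\Delta_k(z_j)\le3\eta\quad\text{for all }j<k.$$
Then $N\le C(T+b)^{2p+2}e^{CT/b}$.

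**Proof.** Let $D$ and $r$ be as in Lemma 6. For $m\ge1$, put
$$q:=\lceil4mD\rceil,\qquad E:=p2^pC_0r^{-p}e^{-m}.$$
Both $\ln D$ and $\ln(1/r)$ are at most $C(T+b)$. Taking $m$ to be a sufficiently large constant multiple of $T+b$, we therefore have
$$E\le\frac1{8q^p},\qquad q\le C(T+b)^2e^{CT/b}.\tag{2}$$

Fix $k$, and let $G$ be the function of Lemma 6 for the $k$-th system. Apply Lemma 7 with $\varphi=2mG$ and $a=z_k$. Since $G(z_k)\ge1$, we obtain $h$ with
$$h(z_k)=1,\qquad\int_\Omega|h|^2e^{-2mG}\le C_0^2e^{-2m}.$$
For $j<k$, the function $G$ vanishes on the polydisc of radius $r$ around $z_j$. The sub-mean value inequality on that polydisc gives
$$|h(z_j)|\le C_0r^{-p}e^{-m}\le E.$$

Since $G\le D$, we also have $\|h\|_{L^2(\Omega)}\le C_0e^{mD}$. The monomials $z^\alpha$ are orthogonal in $L^2(\Omega)$, with
$$\int_\Omega|z^\alpha|^2=\prod_{i=1}^p\frac{\pi\,4^{2\alpha_i+2}}{\alpha_i+1}\ge4^{|\alpha|}.$$
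The Taylor coefficients of $h$ at the origin therefore satisfy $|h_\alpha|\le C_0e^{mD}2^{-|\alpha|}$. Let $\tilde h$ retain the terms with $\alpha_i<q$ for all $i$. For $\|z\|\le1$,
$$|h(z)-\tilde h(z)|\le p2^pC_0e^{mD}2^{-q}\le E.$$
By (2), the polynomial $P_k:=2\tilde h$ satisfies
$$|P_k(z_k)|\ge1,\qquad|P_k(z_j)|\le4E\le\frac1{2q^p}\quad\text{for }j<k.$$
Also (2) gives $2C_0\le e^m$, so the coefficients of $P_k$ have modulus at most $e^{2mD}\le2^q$.

Now apply Lemma 4, with $a_k$ the coefficient vector of $P_k$ and $\psi_k$ the vector of monomials at $z_k$. With $d=q^p$, $K=2$, and $B=2^q$, it gives $N\le Cq^{p+1}$. The claim follows from (2). ∎

### 3.3 The Number of Trajectories

We can now prove the main upper bound. Its constant does not depend on the state dimension $n$.

**Theorem 9.** Let $U_0$ be an $L$-analytic family with $p$ parameters, and let
$$b\ge b_0:=\max\{2\log_2(8L),\ \log_2(32/\varepsilon)\}.$$
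With $b$-bit sensors, Algorithm 1 stops after at most
$$C(T+b)^{2p+2}e^{CT/b}$$
queries, where $C$ depends only on $p$ and $L$. Its queries and output have the guarantees of Lemma 3.

**Proof.** Write the systems in (1) as $f_k=f(\cdot,\theta_k)$. Cover $\Theta$ by at most $C$ closed balls of radius $\rho/4$ centered in $\Theta$. It suffices to count the indices $k$ for which $\theta_k$ lies in one such ball, with center $\theta^\circ$.

For these indices, let $z_k=4(\theta_k-\theta^\circ)/\rho\in[-1,1]^p$. Define the $k$-th deviation system by
$$F_t(\delta,z):=f\big(f_\star^{(t)}(x_k)+\delta,\ \theta^\circ+\rho z/4\big)-f_\star^{(t+1)}(x_k).$$
The true trajectory stays in $S$, so these maps meet the requirements of Definition 5.

For $j\ge k$, we have $f_j\in U_{k-1}$, so $x_k$ is safe for $f_j$. Wherever it is defined,
$$\delta_t(z_j)=f_j^{(t)}(x_k)-f_\star^{(t)}(x_k).$$
By (1), $\Delta_k(z_j)\le2\eta$ for $j>k$, while $\Delta_k(z_k)\ge\min\{\varepsilon/2,\rho\}\ge16\eta$. Lemma 8 applies to any finite set of these indices, listed in reverse order, and gives the bound. ∎

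**Corollary 10.** Let $U_0$ be an $L$-analytic family with $p$ parameters, and let $\gamma\in(0,1)$. With Gaussian sensors, a learner can obtain the guarantees of Lemma 3 with probability at least $1-\gamma$ from at most $e^{C'\sqrt T}$ trajectories. Here $C'$ depends only on $p,L,n,\varepsilon,\sigma,\gamma$.

**Proof.** Run Algorithm 1 with $b=\lceil\max\{\sqrt T,b_0\}\rceil$. Repeat the $k$-th query
$$m_k:=\big\lceil2\sigma^24^b\ln(4nTk^2/\gamma)\big\rceil$$
times and average the results. The probability that one of the $nT$ averaged errors exceeds $\eta$ in absolute value is at most
$$2nTe^{-m_k\eta^2/(2\sigma^2)}\le\frac\gamma{2k^2}.$$
With probability at least $1-\gamma$, the run is therefore a valid run with $b$-bit sensors. It then uses at most $\bar Nm_{\bar N}$ trajectories, where $\bar N$ is the bound of Theorem 9, rounded up. We stop at this budget in any case. Both factors are $e^{O(\sqrt T)}$. ∎

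Thus the exponent $\sqrt T$ comes from balancing $4^b$ repetitions against $e^{O(T/b)}$ distinct experiments.

The same lemmas apply to infinite-dimensional uncertainty sets, such as a ball in the reproducing kernel Hilbert space of a Gaussian kernel. Let $\mathcal N_T(\eta)$ be the smallest number of safe trajectories of $f_\star$ such that every safe trajectory of $f_\star$ stays within $\eta$ of one of them at all times $0,\dots,T$.

**Theorem 11.** Suppose every $f\in U_0$ is $L$-analytic on $S$, and $b\ge b_0$. With $b$-bit sensors, Algorithm 1 stops after at most
$$C\,\mathcal N_T(\eta)\,(T+b)^{2n+2}e^{CT/b}$$
queries, where $C$ depends only on $n$ and $L$.

**Proof.** We count the queries whose true trajectories stay within $\eta$ of one safe trajectory $(\bar x_0,\dots,\bar x_T)$. This time the initial state serves as the parameter, so $p=n$. Let $z_k=4(x_k-\bar x_0)/\rho\in[-1,1]^n$. With $f_k$ as in (1), define the $k$-th deviation system by
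$$F_0(\delta,z):=f_k(\bar x_0+\rho z/4)-\bar x_1,\qquad F_t(\delta,z):=f_k(\bar x_t+\delta)-\bar x_{t+1}\quad(t\ge1).$$
For $j\le k$ and $1\le t\le\tau(z_j)$, we have $\delta_t(z_j)=f_k^{(t)}(x_j)-\bar x_t$. Hence $\Delta_k(z_j)\le3\eta$ for $j<k$, and $\Delta_k(z_k)\ge\min\{\varepsilon/2-\eta,\rho\}\ge15\eta$. Lemma 8 completes the proof. ∎

If $\mathcal N_T(\eta)$ is bounded by a polynomial in $T$ and $1/\eta$, averaging again gives $e^{O(\sqrt T)}$ trajectories under Gaussian noise. This holds, for example, when $f_\star$ is nonexpansive, however unstable the other members of $U_0$ may be.

## 4. Limits of $T$-Step Safe Learning of Quadratic Systems

In this section, we show that the exponents in Theorem 9 and Corollary 10 cannot be improved beyond constant factors. The state is $x=(s,w,u,v)$, with $s\in\mathbb R^2$, and the safety region is $S=[-1,1]^5$. Let $Q_\omega$ denote rotation by the angle $\omega$. The set $U_0$ consists of the maps
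$$(s,w,u,v)\mapsto\big(Q_\omega s,\ \ 4(s_1^2+s_2^2)-3,\ \ P(s,u,v)\big).\tag{3}$$
Here $\omega\in[0,\pi/2]$, and $P:\mathbb R^4\to\mathbb R^2$ is any polynomial map of degree at most two that has coefficients in $[-4,4]$ and vanishes when $u=v=0$. This is an analytic family with $19$ parameters. It does not depend on $T$ or on the sensors.

**Theorem 12.** There are absolute constants $c,C>0$ such that the following holds for the family (3) and every $\varepsilon\in(0,1/8]$. Suppose a learner learns safely from $N$ trajectories.

1. With $b$-bit sensors, $N\ge e^{cT/b}/(Cb)$.
2. With Gaussian sensors, $N\ge e^{c\sqrt T}$ for all $T$ larger than a constant depending on $\sigma$.

This cost is due to safety. Without that requirement, interpolation at a fixed finite set of points recovers a quadratic map on $S$ to within a constant times the measurement error.

### 4.1 Systems with Hidden Instability

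The proof uses members of $U_0$ whose trajectories almost always either stay below the sensor resolution or leave $S$. The variable $s$ acts as a slow clock that makes $u$ and $v$ take turns growing, and a quadratic term feeds each into the other.

Fix $b$, and set $\eta=2^{-b}$, $\ell=1728b$, and $\omega=\pi/(2\ell)$. For signs $\chi\in\{\pm1\}^2$ and a gain $\zeta\in[1,2]$, let $g_{\chi,\zeta}\in U_0$ be the map with this angle and with
$$\begin{aligned}u^+&=\tfrac98(1+s_1)u+\chi_1\zeta(\chi_1u+\chi_2v)^2,\\ v^+&=\tfrac98(1-s_1)v+\chi_2\zeta(\chi_1u+\chi_2v)^2.\end{aligned}$$

Call a query *legal* if it lies in $S$ and $1/2\le s_1^2+s_2^2\le1$. Because of the coordinate $w$, illegal queries are unsafe for every member of $U_0$.

Fix a legal query $(s,w,u,v)$. Let $\alpha_t,\beta_t\in[0,9/4]$ be the values of $\frac98(1+s_1)$ and $\frac98(1-s_1)$ at time $t$. Define
$$\bar u_0=\zeta|u|,\quad\bar v_0=\zeta|v|,\quad M_t=\bar u_t+\bar v_t,\quad\bar u_{t+1}=\alpha_t\bar u_t+M_t^2,\quad\bar v_{t+1}=\beta_t\bar v_t+M_t^2.$$
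By induction, the trajectory of $g_{\chi,\zeta}$ satisfies
$$\zeta(|u_t|+|v_t|)\le M_t,\quad\text{with equality if }\chi_1u\ge0\text{ and }\chi_2v\ge0.\tag{4}$$

For a given $\zeta$, call the query *quiet* if $\max_{0\le t\le T}M_t\le\eta$, *fatal* if this maximum exceeds $4$, and *borderline* otherwise. Illegal queries count as fatal for every $\zeta$. By (4), a fatal query is unsafe for at least one of the four sign choices.

**Lemma 13.** For every query, the set of $\zeta\in[1,2]$ for which it is borderline has diameter at most $\mu:=Cbe^{-cT/b}$, where $c,C>0$ are absolute constants.

**Proof.** We may assume that the query is legal. Put $A(t,i)=\alpha_i\cdots\alpha_{t-1}$ and $B(t,i)=\beta_i\cdots\beta_{t-1}$, with empty products equal to one. Let $K(t,j)=A(t,j+1)+B(t,j+1)$. For $t\ge i$,
$$M_t=A(t,i)\bar u_i+B(t,i)\bar v_i+\sum_{j=i}^{t-1}K(t,j)M_j^2.\tag{5}$$

The clock makes a quarter turn every $\ell$ steps. If its value at time $t$ is $(s_1,s_2)$, then
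$$\alpha_t\alpha_{t+\ell}\alpha_{t+2\ell}\alpha_{t+3\ell}=(9/8)^4(1-s_1^2)(1-s_2^2)\le(9/8)^4(3/4)^2<e^{-4/50}.$$
The same holds for $\beta$. Split any time interval into full periods and fewer than $4\ell$ remaining steps. With $\Gamma:=e^{4\ell}$, this gives
$$A(t,i),\ B(t,i)\le\Gamma e^{-(t-i)/50}.\tag{6}$$
We will also use $\sum_{j\ge0}e^{-j/50}\le51$.

*Step 1: very small states stay small.* Let $h:=\eta/(408\Gamma^2)$. If $M_i\le h$, then $M_t\le2\Gamma h\le\eta$ for all $t\ge i$. This follows by induction from (5) and (6), since
$$\Gamma h+102\Gamma(2\Gamma h)^2=\Gamma h(1+\eta)\le2\Gamma h.$$

*Step 2: visible states are soon fatal.* Suppose $M_i>\eta$ for some $i\le T-\ell$. Then $\bar u_{i+1}$ and $\bar v_{i+1}$ both exceed $\eta^2$. By symmetry, assume that $s_1\ge0$ at time $i+1$. During the next $48b$ steps, the clock turns by $\pi/72<1/18$. Thus $s_1\ge-1/18$ and $\alpha_t\ge17/16$ throughout these steps. Since $(17/16)^{12}>2$,
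$$M_{i+1+48b}>\eta^2\,2^{4b}\ge4,$$
and the query is fatal.

*Step 3: borderline trajectories are very sensitive to $\zeta$.* Suppose the query is borderline for $\zeta$, and let $t_1$ be the first time at which $M_t>\eta$. Steps 1 and 2 give
$$t_1>T-\ell,\qquad h<M_t\le4\quad\text{for all }t\le t_1.$$
Let $J$ be the smallest integer with $1636\,\Gamma e^{-J/50}\le h/4$. Then $\ell\le J=O(b)$.

Take $i=0$ and $J\le t\le t_1$ in (5). The two initial terms together contribute at most $4\Gamma e^{-J/50}$. The terms with $j<t-J$ contribute at most $1632\,\Gamma e^{-J/50}$. Therefore
$$\sum_{j=t-J}^{t-1}K(t,j)M_j^2\ge\tfrac34M_t.\tag{7}$$

Each $M_t$ is a polynomial in $\zeta$ with nonnegative coefficients and no constant term. Hence $D_t:=\zeta M_t'(\zeta)/M_t(\zeta)\ge1$ for $t\le t_1$. Differentiating (5), discarding nonnegative terms, and using (7), we get
$$D_t\ge\frac1{M_t}\sum_{j=t-J}^{t-1}2D_jK(t,j)M_j^2\ge\frac32\min_{t-J\le j<t}D_j.$$
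By induction, $D_t\ge(3/2)^{\lfloor t/J\rfloor}$. In particular, $D_{t_1}\ge\Lambda:=(3/2)^{T/J-2}$.

Since its coefficients are nonnegative, $M_{t_1}$ has a logarithm that is convex in $\ln\zeta$. If the query is also borderline for some $\zeta'>\zeta$, then
$$4\ge M_{t_1}(\zeta')\ge\eta\,(\zeta'/\zeta)^\Lambda.$$
Thus $\zeta'-\zeta\le2\ln(\zeta'/\zeta)\le2\ln(4/\eta)/\Lambda$. As $J=O(b)$, this has the required form. ∎

### 4.2 Reduction to a Single Run

**Proof of Theorem 12.** Let $f_0$ and $f_\pm$ be the members of $U_0$ with the angle $\omega$ above and with $P=(0,0)$ and $P=(\pm v,0)$, respectively. The *reference run* is the run of the learner on $f_0$, with zero errors in the $b$-bit case. We compare it with runs on other systems.

Let $f\in U_0$ have the same angle. Call a legal query *hidden for $f$* if its trajectory under $f$ satisfies $|u_t|+|v_t|\le\eta$ for $t=1,\dots,T$.

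- With $b$-bit sensors, we let the sensors answer a hidden query with the trajectory of $f_0$.
- With Gaussian sensors, the two laws of the answer to a hidden query have total variation distance at most $\sqrt T\eta/\sigma$.

We can therefore couple the run on $f$ with the reference run so that they agree through the choice of the first query that is not hidden. If there is no such query, their outputs agree as well. The coupling fails with probability at most $\kappa$, where $\kappa=0$ for $b$-bit sensors and $\kappa=N\sqrt T\eta/\sigma$ for Gaussian sensors.

Call a query *bold* if it is illegal or has $|u|+|v|>\eta$. Let $\pi_0$ be the probability that the reference run makes a bold query. We show that learning forces $\pi_0$ to be large, while safety forces it to be small.

*Learning.* Consider the segment of points
$$\big((\sqrt3/2,0),\,0,\,0,\,v\big),\qquad0\le v\le1/2.$$
Its endpoint $v=0$ lies in $S_0^T$, and its trajectories under $f_\pm$ stay in $[-7/8,7/8]^5$. Hence it lies in the explorable regions of both $f_+$ and $f_-$. At $v=1/2$, these two maps differ by $1>2\varepsilon$, so no output is accurate for both. Queries that are not bold are hidden for both. It follows that
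$$1-\pi_0\le2\big(\tfrac1{10}+\kappa\big).\tag{8}$$

*Safety.* Draw $\chi$ and $\zeta$ uniformly, independently of each other and of the reference run. By Lemma 13, the probability that some reference query is borderline is at most $N\mu$. A bold query is never quiet. With probability at least $\pi_0-N\mu$, the reference run therefore has a first query that is not quiet, and that query is fatal.

This event does not depend on $\chi$. Conditionally on it, the query is unsafe for $g_{\chi,\zeta}$ with probability at least $1/4$. All earlier queries are hidden for $g_{\chi,\zeta}$ by (4), so the run on $g_{\chi,\zeta}$ makes the same query unless the coupling fails. Averaging the safety guarantee over $\chi$ and $\zeta$ gives
$$\tfrac14(\pi_0-N\mu)-\kappa\le\tfrac1{10}.\tag{9}$$

Combining (8) and (9), we obtain
$$N\mu+6\kappa\ge\tfrac25.$$
For $b$-bit sensors, $\kappa=0$, and the first claim follows. For Gaussian sensors, we are free to use $b=\lceil\sqrt T\rceil$ in the construction. Then both $\mu$ and $\sqrt T\eta/\sigma$ are $e^{-\Omega(\sqrt T)}$, which gives the second claim. ∎

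For $b_0\le b\le T$, Theorems 9 and 12 show that the family (3) can be learned safely from $T^{O(1)}$ trajectories exactly when $b=\Omega(T/\log T)$.

## 5. $T$-Step Safe Learning of Linear and Finitely Smooth Systems

We finish with the classes on either side of the analytic one. Linear systems are much easier to learn, and finitely smooth systems can be much harder.

### 5.1 Linear Systems and the Value of Adaptivity

**Proposition 14.** Suppose $S\subseteq[-1,1]^n$, and $U_0$ consists of linear maps with induced norm at most $L$, where $L\ge1$. If $\varepsilon\ge8n\eta$, then Algorithm 1 with $b$-bit sensors makes at most
$$\frac{n\log(\sqrt n\,L^T/\eta)}{\log(\varepsilon/(4n\eta))}$$
queries.

**Proof.** Let $A_k$ and $A_\star$ be the matrices of the systems in (1). For some $t\le T$, a row of $A_k^t-A_\star^t$ has inner product at least $\varepsilon/2$ in absolute value with $x_k$. Let $a_k$ be that row multiplied by $2/\varepsilon$. By (1), Lemma 4 applies with $\psi_k=x_k$, $d=n$, $K=\varepsilon/(4n\eta)$, and $B=4L^T/\varepsilon$. ∎

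With constant $b$, the averaging in Corollary 10 gives $O(T\log T)$ trajectories for Gaussian sensors. If $S$ is convex and contains the $\varepsilon$-ball around the origin, then the set of states that are safe with margin $\varepsilon$ is convex and contains $0\in S_0^T$. In that case the whole set is explorable.

It is essential here to use each measurement when choosing the next query. Take $x_{t+1}=ax_t$ with $|a|\le2$, $S=[-1,1]$, and $\varepsilon=1/8$. An offline learner, in the sense of Ahmadi et al. (2021), queries only in $S_0^T=[-2^{-T},2^{-T}]$. If $b\le T$, the sensors may report zeros for both $a=1/2$ and $a=-1/2$, so no number of such queries suffices. Algorithm 1 needs $O(T)$ queries already with $b=6$.

### 5.2 Finitely Smooth Systems

For an integer $r\ge1$, let $\phi_\theta(s):=\max(s-\theta,0)^r$. On $S=[-1,1]^3$, consider the family of $C^{r-1}$ maps
$$(s,u,w)\mapsto\big(s,\ 2u+\phi_\theta(s),\ \xi\,\phi_{1/2}(s)\big),\qquad\theta\in[0,1/2],\quad\xi\in[-1,1].\tag{10}$$

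**Proposition 15.** If $\varepsilon<4^{-r}$, then learning the family (10) safely requires at least $2^{T/r}/20$ trajectories, even with exact measurements.

**Proof.** Draw $\theta\in[0,1/2]$ and $\xi\in\{\pm1\}$ uniformly and independently. Consider a reference run on the map $(s,u,w)\mapsto(s,2u,0)$. It agrees with the true run through the choice of the first query with $s>\theta$.

Since $u_T=2^T(u+\phi_\theta(s))-\phi_\theta(s)$, such a query is safe only if
$$|u+(s-\theta)^r|\le2^{1-T}.$$
For a fixed query, this confines $\theta$ to an interval of length at most $2^{(2-T)/r}$. Hence the probability that the reference run contains a safe query with $s>\theta$ is at most $8N2^{-T/r}$.

If no query has $s>\theta$, the output does not depend on $\xi$. The curve $(s,-\phi_\theta(s),0)$, for $0\le s\le3/4$, starts at $0\in S_0^T$, and its trajectories stay in $[-3/4,3/4]^3$. It is therefore explorable for both values of $\xi$. At its endpoint, the two maps differ by $2\cdot4^{-r}>2\varepsilon$, so the output is accurate for at most one of them.

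The probability of success is thus at most $1/2+8N2^{-T/r}$. Requiring this to be at least $9/10$ gives the claim. ∎
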